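# Distributionally Robust Survival Models Mistake Short Follow-Up for High Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a survival model trained by distributionally robust optimization (DRO) makes the same prediction for two groups that have the same survival distribution but are censored differently. Maximum likelihood does. We show that DRO does not, and that no proper loss can repair this. For every continuous, strictly proper per-subject loss, every smooth divergence and every positive radius, there is a population with a common survival distribution on which every minimizer separates two groups. For the discrete-time likelihood the effect has a fixed direction: unless the model collapses to the uniform distribution, the group with the larger censoring hazard gets a strictly lower survival curve at every time. The exact DRO Cox estimator of Hu and Chen (2024) is also affected. Its spurious hazard ratio can be arbitrarily large, and it can reverse when time is recorded in years instead of months. In contrast, their heuristic and sample splitting Cox estimators, whose loss terms couple different subjects, converge to zero at rate $\sqrt{\log n/n}$ when survival does not depend on the covariates, whatever the censoring. Finally, we show that applying DRO to each time step separately removes the dependence on a subject's own censoring while still bounding the worst-case subpopulation loss.

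## 1. Introduction

Survival data rarely follow everyone for equally long. Patients without stable insurance may leave a health system sooner, and a newly added hospital contributes only recent records. Likelihood methods are designed to tolerate such differences. If censoring is independent of survival given the covariates, then the length of follow-up affects the precision of a prediction but not its target.

Hu and Chen (2024) encourage fairness in survival models by minimizing the worst average loss over reweightings of the data. When each loss term involves one subject, standard DRO theory applies. When the terms couple subjects, as in the Cox partial likelihood, they offer three approaches. A *heuristic* approach ignores the coupling, and they leave its justification open. A *sample splitting* approach holds half of the data fixed. An *exact* approach removes the coupling by adding baseline hazard parameters.

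We examine these methods against an elementary requirement, which we call *neutrality*: subjects with the same survival distribution should get the same prediction, however they are censored. The difficulty is that a subject who is followed for longer has more opportunity to accumulate loss. The DRO adversary favors large losses, so it gives more weight to early survivors in a group with long follow-up. That group then appears healthier. Our results are as follows.

- No proper per-subject loss is neutral under DRO (Theorem 1).
- For the likelihood, heavier censoring leads to a worse prognosis in every nondegenerate case (Theorem 2).
- The exact DRO Cox approach can produce a hazard ratio of any size between identical groups, with a direction set by the unit of time (Theorem 3).
- The heuristic and sample splitting Cox approaches find no effect when there is none (Theorem 4). On this criterion, removing the coupling is what causes the failure.
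- Using one DRO term per time step restores neutrality (Theorem 5).

These results do not contradict those of Hu and Chen, which concern the value of the worst-case loss. Ours concern the predictions that minimize it.

**Related work on robust survival analysis.** Hu and Chen (2022, 2024) build on Hashimoto et al. (2018) and Duchi and Namkoong (2021). Later work uses Wasserstein ambiguity (Jin et al., 2025), federated pseudo values (Rahman and Purushotham, 2025), and protection against outliers (Kim et al., 2026). To our knowledge, none of these papers studies how a DRO minimizer depends on censoring. Xu et al. (2026) show empirically that models trained without DRO can exploit administrative cutoffs. The effect studied here is different, since it arises at the population optimum from losses that are consistent before DRO is applied.

It is known that robust forecasts move toward maximum entropy (Grünwald and Dawid, 2004) and that DRO can concentrate on noisy groups (Oren et al., 2019; Agarwal and Zhang, 2022). In our setting the groups have the same outcome distribution and differ only in how it is observed. Our proofs use the game of Grünwald and Dawid, the representation of binary proper losses due to Savage (1971), and a convexity argument in the style of Hjort and Pollard (2011). Summing one-period risk measures, as in Section 5, is a familiar device in multistage stochastic programming (Shapiro et al., 2009).

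**Outline.** Section 2 gives the setup. Section 3 contains the negative results, and Sections 4 and 5 the positive ones. Section 6 discusses their limits. All proofs are in the appendices.

## 2. Background

### 2.1 Survival Analysis Setup

Except in Section 4, the covariate $X$ takes finitely many values, each with positive probability, and time runs over steps $[m]=\{1,\dots,m\}$ with $m\ge2$. The event time $T\in[m]\cup\{\infty\}$ and the censoring time $C\in[m]$ are independent given $X$. Their hazards are

$$p_t(x)=\mathbb P(T=t\mid T\ge t,X=x),\qquad c_t(x)=\mathbb P(C=t\mid C\ge t,X=x),$$

with $c_m=1$. We observe $Y=\min(T,C)$ and $\Delta=\mathbf 1\{T\le C\}$. Thus the outcome $(t,0)$ means that the subject survived step $t$ and was not seen again.

Let $P$ be the law of $(X,Y,\Delta)$. We call its support points *atoms*, and we say that a distribution *charges* a set if it gives that set positive mass.

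A model assigns to each $x$ an unconstrained hazard forecast $\lambda(x)\in[0,1]^m$. The predicted survival and event probabilities are $S_t=\prod_{s\le t}(1-\lambda_s)$ and $q_t=S_{t-1}\lambda_t$.

### 2.2 Proper Per-Subject Losses

For a distribution $Q$ of $(Y,\Delta)$, let $h_t(Q)=Q(t,1)/Q(Y\ge t)$. We consider losses $\ell(\lambda;y,\delta)\in(-\infty,\infty]$ that satisfy two assumptions.

- **A1 (continuity).** The loss is continuous in $\lambda$ as an extended real function.
- **A2 (strict properness).** For every $Q$, the minimum of $\mathbb E_Q\ell$ is finite. It is attained exactly by the forecasts with $\lambda_t=h_t(Q)$ whenever $Q(Y\ge t)>0$.

Every $Q$ arises from independent $T$ and $C$ with event hazards $h_t(Q)$. So A2 says that the loss recovers the true hazards under any independent censoring. The main example is the negative log likelihood

$$\ell(\lambda;t,1)=-\log q_t,\qquad \ell(\lambda;t,0)=-\log S_t. \tag{1}$$

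This is the loss of DeepHit without its ranking term (Lee et al., 2018). Other examples are sums of continuous strictly proper binary losses over the steps at risk, which are discrete versions of the hazard scores of Dawid and Musio (2014). Adding any function of $(y,\delta)$ preserves A1 and A2.

### 2.3 DRO and Neutrality

Let $\mathcal B=\{Q\ll P:\mathbb E_P\varphi(dQ/dP)\le r\}$ and $\rho(L)=\max_{Q\in\mathcal B}\mathbb E_QL$. DRO minimizes

$$R(\lambda)=\rho\big(\ell(\lambda(X);Y,\Delta)\big). \tag{2}$$

- **A3 (smooth divergence).** The radius $r$ is positive. The function $\varphi$ is continuous and strictly convex on $[0,\infty)$ and differentiable on $(0,\infty)$. Also $\varphi(1)=0$ and $\varphi(w)/w\to\infty$ as $w\to\infty$.

This covers the Kullback–Leibler and $\chi^2$ divergences. Hu and Chen use

$$\rho(L)=\inf_\eta\Big\{C_\alpha\sqrt{\mathbb E[L-\eta]_+^2}+\eta\Big\},\qquad C_\alpha^2=2(1/\alpha-1)^2+1,\quad \alpha\in(0,1).$$

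By Lemma 1 of Duchi and Namkoong (2021), this is the case $\varphi(w)=(w-1)^2$ and $r=C_\alpha^2-1$. We call it the *$\chi^2$ objective*. For this objective, Cauchy–Schwarz gives $Q(A)\le C_\alpha\sqrt{P(A)}$ for all $Q\in\mathcal B$.

**Definition.** A model is *neutral* on $P$ if any two covariate values with the same event hazards receive the same predicted hazard at every step at which both have subjects at risk.

By A2, minimizing the average loss always gives a neutral model.

## 3. Per-Subject Losses Are Not Neutral Under DRO

### 3.1 An Impossibility Theorem

We use a family of two-group populations $P_{p,\nu,\epsilon}$. In both groups the event hazards are $p_1=p$ and $p_2=\nu$. Group $X=1$ has probability $1-\epsilon$ and is followed for one step. Group $X=0$ has probability $\epsilon$ and is followed for two.

**Theorem 1.** *Under A1–A3, there are $p,\epsilon\in(0,1)$ and $\nu\in\{0,\frac12,1\}$ such that, on $P_{p,\nu,\epsilon}$, every minimizer of (2) satisfies $\lambda_1(0)\ne\lambda_1(1)$.*

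The proof is in Appendix B. The groups are separated at step 1, where both are fully observed and have identical outcome distributions. The radius may be arbitrarily small. The key idea is that equal predictions would require the second step of follow-up to leave a survivor's expected weight unchanged. Strict properness prevents this from holding for all three values of $\nu$.

### 3.2 The Direction of the Effect for the Likelihood

For the loss (1), the failure is not confined to special populations. We add one assumption.

- **A4 (positivity).** For all $x$, we have $0<p_t(x)<1$ for $t\le m$ and $c_t(x)<1$ for $t<m$.

**Theorem 2.** *Assume A3 and A4, and use the loss (1). Suppose that $x$ and $x'$ have the same event hazards, and that $c_t(x)\ge c_t(x')$ for all $t$, with strict inequality for some $t$. Then every minimizer of (2) satisfies one of the following.*

*(i) At every covariate value it predicts the uniform distribution $q_1=\dots=q_m=S_m=1/(m+1)$.*

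*(ii) $S_t(x)<S_t(x')$ for every $t\in[m]$.*

*For the $\chi^2$ objective, (i) is impossible if $C_\alpha^2\,P(\Delta=1)<(m/(m+1))^2$.*

The proof is in Appendix C. Nothing is assumed about the rest of the population beyond A4. In particular, $x$ and $x'$ can be patients with the same clinical profile who differ only in access to follow-up care.

### 3.3 The Exact DRO Cox Approach

Let the event times be $0<t_1<t_2$, and put $s_1=t_1$ and $s_2=t_2-t_1$. The exact approach of Hu and Chen minimizes, over $(\theta,\psi_1,\psi_2)\in\mathbb R^3$, the $\chi^2$ objective of the full Cox loss

$$-\Delta(\theta X+\psi_Y)+e^{\theta X}\sum_{j\le Y}s_je^{\psi_j}. \tag{3}$$

Here $Y$ is the index of the last event time reached. We apply this to $P_{p,1,\epsilon}$, with group 1 censored between $t_1$ and $t_2$. The ordinary Cox coefficient for this population is zero.

**Theorem 3.** *Fix $\alpha\in(0,1)$, $\epsilon\in(0,C_\alpha^{-2})$ and $t_1<t_2$, and let $r=C_\alpha^2-1$. For all sufficiently small $p>0$, every minimizer has $\hat\theta>0$ if $t_2-t_1>1/e$, and $\hat\theta<0$ if $t_2-t_1<1/e$. In the first case,*

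$$\lim_{p\to0}e^{\hat\theta}=\frac{1+\sqrt{r(1-\epsilon)/\epsilon}}{1-\sqrt{r\epsilon/(1-\epsilon)}}. \tag{4}$$

The proof is in Appendix D. Suppose that the two event times are three months apart. Then the group with short follow-up is declared the riskier one if time is recorded in months, and the safer one if time is recorded in years. For $\alpha=1/2$ and $\epsilon=0.2$, the limit (4) is about 13. For every fixed $\alpha$, it is unbounded as $\epsilon\to0$.

## 4. A Guarantee for the Heuristic and Sample Splitting Cox Approaches

We now allow arbitrary event and censoring times, with or without ties. The $n\ge2$ observations are i.i.d., and $X\in\mathbb R^d$ satisfies $\|X\|\le1$. Both approaches use losses of the form

$$L_i(\theta)=\Delta_i\log\sum_{j\in\mathcal R_i}e^{\theta^\top(X_j-X_i)}.$$

- The heuristic approach has one fold $[n]$, and $\mathcal R_i=\{j:Y_j\ge Y_i\}$.
- Sample splitting with cross-fitting has two folds of size $n/2$, chosen independently of the data. The set $\mathcal R_i$ consists of $i$ and those $j$ in the other fold with $Y_j\ge Y_i$.

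Let $F(\theta)$ be the average, over folds $\mathcal D$, of the $\chi^2$ objective of $(L_i(\theta))_{i\in\mathcal D}$ under the uniform distribution on $\mathcal D$. For a time $\tau$, define

$$\hat\beta=\frac1n\#\{i:Y_i\le\tau,\ \Delta_i=1\},\qquad \hat\sigma^2=\min_{\mathcal D}\ \min_{\|v\|=1,\ b\in\mathbb R}\ \frac1n\sum_{j\in\mathcal D:\,Y_j\ge\tau}(v^\top X_j-b)^2.$$

**Theorem 4.** *Suppose that $T$ is independent of $(X,C)$, while $C$ may depend on $X$ arbitrarily. Let $\hat\theta$ be any estimator with $F(\hat\theta)\le F(0)$. Then for every $\alpha$ and $\tau$,*

$$\mathbb E\big[\hat\beta\,\hat\sigma^2\min\{\|\hat\theta\|,1\}\big]\le36\,C_\alpha\sqrt{\frac{1+\log n}{n}}.$$

The proof is in Appendix E. The key idea is that at $\theta=0$ the worst-case weights depend only on the observed times and event indicators. They multiply entire risk set comparisons and leave the composition of each risk set unchanged.

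Suppose that, for some $\tau$, events occur by $\tau$ with positive probability, $\mathbb P(Y\ge\tau)>0$, and $\mathrm{Cov}(X\mid Y\ge\tau)$ is nonsingular. Then $\hat\beta\hat\sigma^2$ has a positive limit, so $\|\hat\theta\|=O_P(\sqrt{\log n/n})$. This applies with $\tau=t_1$ to the populations of Theorem 3, on which the exact approach fails.

## 5. A Stepwise DRO Approach

Theorem 1 concerns the worst case of a subject's *total* loss. This suggests preventing the adversary from using later losses to reweight earlier outcomes. Write the loss (1) as $\sum_t\ell_t$, where $D_t=\mathbf 1\{Y=t,\Delta=1\}$ and

$$\ell_t=\mathbf 1\{Y\ge t\}\big[-D_t\log\lambda_t(X)-(1-D_t)\log(1-\lambda_t(X))\big].$$

We propose minimizing $R^{\mathrm{step}}(\lambda)=\sum_{t=1}^m\rho(\ell_t)$. For the $\chi^2$ objective, this only requires a separate dual variable $\eta_t$ for each step. It needs no group labels, censoring model or sample splitting.

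**Theorem 5.** *Assume A3 and A4. Then $R\le R^{\mathrm{step}}\le mR$. For every minimizer of $R^{\mathrm{step}}$ and every $t$, either $\lambda_t\equiv1/2$, or $\lambda_t(x)=g_t(p_t(x))$ for a strictly increasing function $g_t$ that does not depend on $x$.*

The proof is in Appendix F. The first inequality shows that the stepwise objective still bounds the expected loss of every subpopulation in $\mathcal B$. The second statement shows that its minimizers are neutral and never reverse the order of two true hazards. Censoring can affect $g_t$, but it does so in the same way for everyone.

## 6. Discussion

Worst-case loss and neutrality are conflicting goals for censored data. By Theorem 1, there are populations on which every neutral model has a strictly suboptimal worst-case loss. The stepwise approach obtains neutrality by minimizing a looser bound.

**Scope of the negative results.** Theorems 1–3 are population statements on a finite time grid. We have not analyzed continuous-time likelihoods. Theorem 1 does not cover improper losses, losses that use an estimated censoring model, or the conditional value at risk, which violates A3. We also make no claim about the size of the effect on any particular dataset.

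**Neutrality of the partial likelihood.** Theorem 4 assumes a linear predictor and that no covariate affects survival. It does not show that the heuristic is neutral when other covariates are prognostic, as Theorem 5 does for the stepwise approach. Finding the tightest upper bound on $R$ whose minimizers are always neutral remains open.

## Appendix A. Saddle Points

**Lemma 6.** *Assume A3, let $L$ be finite on the atoms, and let $Q$ attain $\rho(L)$. Then one of the following holds.*

*(D) $Q$ charges only atoms at which $L$ is maximal.*

*(N) The divergence constraint is tight, and $dQ/dP=\Psi(L)$ for a nondecreasing function $\Psi:\mathbb R\to[0,\infty)$ that is strictly increasing where it is positive. For the $\chi^2$ objective, $\Psi(l)=\kappa[l-\eta]_+$ for some $\kappa>0$ and $\eta\in\mathbb R$.*

*Moreover, $\sup_{Q\in\mathcal B}Q(A)\to0$ as $P(A)\to0$, uniformly in $P$.*

*Proof.* The density $w\equiv1$ is strictly feasible. So there are multipliers $\gamma\ge0$ and $\eta$ such that, at each atom, $dQ/dP$ maximizes $w(L-\eta)-\gamma\varphi(w)$ over $w\ge0$. If $\gamma=0$, this gives (D). If $\gamma>0$, the constraint is tight and the maximizer $\Psi(L)$ is unique and nondecreasing in $L$. When positive it solves $\gamma\varphi'(w)=L-\eta$, which gives (N).

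For the last claim, choose $K_0$ with $\varphi+K_0>0$. Then for every $K$,

$$Q(A)\le KP(A)+(r+K_0)\sup_{w>K}\frac{w}{\varphi(w)+K_0}.$$

The supremum tends to zero as $K\to\infty$. ∎

The next lemma is a version of the minimax theorem of Grünwald and Dawid (2004).

**Lemma 7.** *Under A1–A3, minimizers of (2) exist and have finite loss at every atom. For each minimizer $\lambda$ there is a worst-case $Q$ such that $\lambda_t(x)=h_t(Q(\cdot\mid x))$ whenever $Q(X=x,Y\ge t)>0$.*

*Proof.* Forecasts in $(0,1)^m$ have finite losses, by A2 applied to distributions of full support. The function $R$ is lower semicontinuous on a compact set and is at least the average loss. This proves the first claim.

Let $H(Q)=\min_\lambda\mathbb E_Q\ell$. By A1 this is the infimum over interior forecasts, so $H$ is concave and upper semicontinuous. When $Q$ charges all $N$ atoms, let $\lambda^Q$ be its hazards, with undetermined entries set to $1/2$. The loss vector of $\lambda^Q$ is a supergradient of $H$ that varies continuously with $Q$. It is therefore the gradient.

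For $\xi>0$, let $Q_\xi$ maximize $H(Q)+\xi\sum_z\log Q(z)$ over $\mathcal B$, where $z$ ranges over atoms. The first-order condition gives, for all $Q\in\mathcal B$,

$$\mathbb E_Q\ell(\lambda^{Q_\xi})\le H(Q_\xi)+\xi N.$$

Hence $\min R\le\max_{\mathcal B}H$. If $Q$ maximizes $H$ and $\lambda$ minimizes $R$, then

$$H(Q)\le\mathbb E_Q\ell(\lambda)\le R(\lambda)\le H(Q).$$

So $Q$ is a worst case for $\lambda$, and $\lambda$ minimizes $\mathbb E_Q\ell$. Now apply A2. ∎

In Appendices D and F the loss is finite, convex and continuous in the parameters, and $\mathcal B$ is compact and convex. There, Sion's (1958) minimax theorem supplies a worst-case $Q$ under which the DRO minimizer also minimizes the expected loss.

## Appendix B. Proof of Theorem 1

**Lemma 8.** *Under A1 and A2, there are functions $a,b$ on $[0,1]$, with $a-b$ strictly decreasing, such that $\ell(\lambda;1,1)=a(\lambda_1)$ and $\ell(\lambda;1,0)=b(\lambda_1)$. There are also constants $k_0,k_1$ such that, for $0<\lambda_1<1$,*

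$$\ell(\lambda;2,\delta)\ge b(\lambda_1)+k_\delta,\quad\text{with equality if and only if }\lambda_2=\delta.$$

*Proof.* Fix $z\in\{(1,0),(2,0),(2,1)\}$ and $u\in(0,1)$. Let $H_z(u)$ be the minimal expected loss when the outcome is $(1,1)$ with probability $u$ and $z$ otherwise. The minimizers are the forecasts with $\lambda_1=u$ and, if $z=(2,\delta)$, with $\lambda_2=\delta$.

Fix all coordinates of such a minimizer except the first. Then $\ell(\lambda;1,1)-\ell(\lambda;z)$ is a supergradient of the concave function $H_z$ that is continuous in $u$, so it equals $H_z'(u)$. We obtain Savage's formulas

$$\ell(\lambda;1,1)=H_z+(1-u)H_z',\qquad \ell(\lambda;z)=H_z-uH_z'.$$

Taking $z=(1,0)$ defines $a$ and $b$, which extend to the endpoints by A1. The difference $a-b=H_{(1,0)}'$ is strictly decreasing. Otherwise two distinct values of $\lambda_1$ would have the same losses, contradicting A2.

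For $z=(2,\delta)$, the first formula shows that $G=H_z-H_{(1,0)}$ solves $G+(1-u)G'=0$. Thus $G=k_\delta(1-u)$ for a constant $k_\delta$, and the second formula gives $\ell(\lambda;z)=b(u)+k_\delta$. If instead $\lambda_2\ne\delta$, then $\lambda$ is not a minimizer, although its loss at $(1,1)$ is unchanged. Its loss at $z$ must then be strictly larger. ∎

**Choosing the population.** Take $\nu=1$ if $k_1\ne0$. Take $\nu=0$ if $k_1=0\ne k_0$. Otherwise take $\nu=1/2$. Pick $u_0\in(0,1)$ with $a(u_0)\ne b(u_0)$, and use the last part of Lemma 6 as follows.

- If $a(u_0)>b(u_0)$, take $p$ and $\epsilon$ so small that every $Q\in\mathcal B$ gives mass above $1-u_0$ to the censored atom of group 1.
- If $a(u_0)<b(u_0)$, take $1-p$ and $\epsilon$ so small that every $Q\in\mathcal B$ gives mass above $u_0$ to the event atom of group 1.

Let $\lambda$ be a minimizer, take $Q$ from Lemma 7, and put $u=\lambda_1(1)$. In the first case $u\le u_0$, so $a(u)>b(u)$. In the second case $u\ge u_0$, so $a(u)<b(u)$. In both cases $Q$ charges the atom of group 1 with the strictly smaller loss. Therefore (N) holds, and both $\Psi(a(u))$ and $\Psi(b(u))$ are positive. It follows that $0<u<1$ and

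$$u=\frac{p\Psi(a(u))}{p\Psi(a(u))+(1-p)\Psi(b(u))}.$$

**Ruling out equal predictions.** Suppose that $\lambda_1(0)=u$. Then the early events of group 0 also have weight $\Psi(a(u))>0$. So the same formula holds with $\Psi(b(u))$ replaced by

$$\bar w=\nu\,\Psi(\ell(\lambda(0);2,1))+(1-\nu)\,\Psi(\ell(\lambda(0);2,0)).$$

Hence $\bar w=\Psi(b(u))>0$.

If $\nu=\delta\in\{0,1\}$, Lemma 7 gives $\lambda_2(0)=\delta$. Then $\bar w=\Psi(b(u)+k_\delta)$, which differs from $\Psi(b(u))$ because $k_\delta\ne0$. If $\nu=1/2$, then $k_0=k_1=0$. Both losses in $\bar w$ are at least $b(u)$ and one is strictly larger, so $\bar w>\Psi(b(u))$. Each case is a contradiction. ∎

## Appendix C. Proof of Theorem 2

Let $\lambda$ be a minimizer and take $Q$ from Lemma 7. Call the $m+1$ outcomes $(1,1),\dots,(m,1),(m,0)$ *terminal*. Their predicted probabilities sum to one. By A4 they are atoms at every covariate value, so all predicted hazards lie in $(0,1)$.

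**Case (D).** The optimal value equals the largest loss at an atom, which is at least $\log(m+1)$. The uniform forecast has value at most $\log(m+1)$. Hence no terminal outcome has loss above $\log(m+1)$, which is (i).

In this case $Q$ charges only terminal outcomes and has the hazards of the uniform forecast. So $Q(\Delta=1)=m/(m+1)$. For the $\chi^2$ objective this requires $m/(m+1)\le C_\alpha\sqrt{P(\Delta=1)}$. It remains to show that (N) implies (ii).

**Positivity of the weights in case (N).** Fix a covariate value and let $v_t$ be its mean weight under $P$ given $Y\ge t$. Whenever $v_t>0$, Lemma 7 gives

$$\begin{aligned}\lambda_tv_t&=p_t\Psi(-\log q_t),\\ (1-\lambda_t)v_t&=(1-p_t)\big[c_t\Psi(-\log S_t)+(1-c_t)v_{t+1}\big],\end{aligned} \tag{5}$$

where the last term is absent for $t=m$. For $t<m$, every outcome with $Y>t$ has loss strictly above $-\log S_t$. Thus $v_{t+1}\ge\Psi(-\log S_t)$, with strict inequality if the right side is positive. Together with (5), this shows that $v_t>0$ implies $v_{t+1}>\Psi(-\log S_t)\ge0$.

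So if $Q$ charges a covariate value, then by (5) it charges all of its terminal outcomes. One of these has loss at most $\log(m+1)$, so $\Psi(\log(m+1))>0$. Every covariate value has a terminal outcome with loss at least $\log(m+1)$. Hence every covariate value is charged, and (5) holds throughout.

Put $\Gamma(q)=\Psi(-\log q)/q$ and $\mu_t=v_t/S_{t-1}>0$. The function $\Gamma$ is nonincreasing, and strictly decreasing where positive. We have shown that

$$\mu_t=p_t\Gamma(q_t)=(1-p_t)\big[c_t\Gamma(S_t)+(1-c_t)\mu_{t+1}\big],\qquad \mu_{t+1}>\Gamma(S_t)\quad(t<m).$$

**Comparing $x$ and $x'$.** Use primes for quantities at $x'$. Suppose that (ii) fails, and let $s\ge1$ be the first step with $S_s\ge S_s'$. Then $S_{s-1}\le S_{s-1}'$, so $q_s\le q_s'$ and $\mu_s\ge\mu_s'$.

Suppose that $S_t\ge S_t'$ and $\mu_t\ge\mu_t'$ for some $t<m$. Subtracting the two recursions gives

$$(1-c_t)(\mu_{t+1}-\mu_{t+1}')=\frac{\mu_t-\mu_t'}{1-p_t}+c_t\big[\Gamma(S_t')-\Gamma(S_t)\big]+(c_t-c_t')\big[\mu_{t+1}'-\Gamma(S_t')\big].$$

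All three terms on the right are nonnegative. So $\mu_{t+1}\ge\mu_{t+1}'$, strictly if $\mu_t>\mu_t'$ or $c_t>c_t'$. This implies $q_{t+1}\le q_{t+1}'$ and $S_{t+1}\ge S_{t+1}'$, and the induction continues to step $m$.

At that step,

$$\mu_m=(1-p_m)\Gamma(S_m)\le(1-p_m)\Gamma(S_m')=\mu_m'.$$

So no strict inequality can have occurred. That is, $\mu_t=\mu_t'$ and $c_t=c_t'$ for all $t\ge s$. It follows that $S_m=S_m'$ and $q_t=q_t'$ for $t\ge s$, and hence $S_{s-1}=S_{s-1}'$. Minimality of $s$ forces $s=1$. Then the censoring hazards of $x$ and $x'$ agree at every step, contrary to assumption. ∎

## Appendix D. Proof of Theorem 3

Put $u=s_1e^{\psi_1+\theta}$, $v=s_1e^{\psi_1}$ and $\omega=s_2e^{\psi_2}$, so that $e^\theta=u/v$. Define $a(u)=u-\log u+\log s_1$, which decreases on $(0,1]$, and $k=1+\log s_2$. The loss (3) takes the following values.

| Atom | Probability | Loss |
|---|---|---|
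| group 1, event | $(1-\epsilon)p$ | $a(u)$ |
| group 1, censored | $(1-\epsilon)(1-p)$ | $u$ |
| group 0, event at $t_1$ | $\epsilon p$ | $a(v)$ |
| group 0, event at $t_2$ | $\epsilon(1-p)$ | $v+\omega-\log\omega+\log s_2\ \ge v+k$ |

The average loss is coercive in $(\theta,\psi)$, so minimizers exist. Fix one, with a saddle distribution $Q$. Minimizing the expected loss under $Q$ shows that $u$ and $v$ are the step 1 hazards of $Q$ in groups 1 and 0, provided that the group is charged. It also shows that $\omega=1$ if the last atom is charged. Let $w_1$ and $w_0$ be the weights of the second and fourth atoms.

The second atom has $Q$-mass at least $1-C_\alpha\sqrt{\epsilon+p}$, which stays bounded away from zero as $p\to0$. Events at $t_1$ have $Q$-mass at most $C_\alpha\sqrt p$. Hence $u\to0$, uniformly over minimizers, and $a(u)>u$ for small $p$. So (N) holds, $w_1=\Psi(u)>0$, and

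$$u=\frac{p\Psi(a(u))}{p\Psi(a(u))+(1-p)w_1},\qquad v=\frac{p\Psi(a(v))}{p\Psi(a(v))+(1-p)w_0}. \tag{6}$$

The second identity holds whenever group 0 is charged.

**The sign.** Let $k>0$ and suppose that $v\ge u$. Then $w_0\ge\Psi(v+k)>w_1$. So group 0 is charged, $v\le1$, and $a(v)\le a(u)$. Now (6) gives $v<u$, a contradiction.

Let $k<0$ and suppose that $v\le u$. Then $a(v)\ge a(u)$, so group 0 is charged. Either $w_0=0$, or $\omega=1$ and $w_0=\Psi(v+k)<w_1$. Now (6) gives $v>u$, again a contradiction.

**The limit.** Let $k>0$, so that $v<u\to0$. For small $p$ we have $v+k>u$. Hence $w_0>w_1$, $\omega=1$, and $w_0-w_1=\kappa(k+v-u)$. The constraint $\mathbb Ew^2=1+r$ bounds $w_0$ and $w_1$, and therefore also $\kappa$.

The two atoms with events at $t_1$ have $Q$-masses at most $u$ and $v$. Their weights are $w_1+\kappa(a(u)-u)$ and $w_1+\kappa(a(v)-u)$. So their contribution to $\mathbb Ew^2$ is $O(u\log(1/u)+v\log(1/v))$, which tends to zero, as does their contribution to $\mathbb Ew$. Every limit point of $(w_0,w_1)$ thus satisfies $w_0\ge w_1$ and

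$$\epsilon w_0+(1-\epsilon)w_1=1,\qquad \epsilon w_0^2+(1-\epsilon)w_1^2=1+r.$$

The unique solution has $w_0$ equal to the numerator of (4) and $w_1$ equal to its denominator, which is positive because $\epsilon C_\alpha^2<1$. In particular, $\kappa$ has a positive limit.

By (6),

$$\frac{u/(1-u)}{v/(1-v)}=\frac{w_0}{w_1}\cdot\frac{\Psi(a(u))}{\Psi(a(v))}.$$

The last factor is at most one, so $u/v$ is bounded. Hence $a(v)-a(u)=O(1)$ while $a(u)\to\infty$, and the last factor tends to one. This proves (4). ∎

## Appendix E. Proof of Theorem 4

**Weights at zero.** In each fold, take the worst-case weights of smallest Euclidean norm for the losses $L_i(0)=\Delta_i\log|\mathcal R_i|$. These weights $w_i$ depend only on the observed times and event indicators. They have mean one in each fold, and $n^{-1}\sum_iw_i^2\le C_\alpha^2$.

Within a fold, a larger loss never has a smaller weight, since swapping the two weights would increase the objective. Equal losses have equal weights, by uniqueness of the minimum norm solution. Subjects with events by time $\tau$ have the largest losses in their fold, so

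$$\frac1n\sum_{i:\,Y_i\le\tau}w_i\Delta_i\ge\hat\beta. \tag{7}$$

**A basic inequality.** Let $\bar X_i$ be the mean covariate in $\mathcal R_i$, and define

$$J_i(\theta)=\log\frac1{|\mathcal R_i|}\sum_{j\in\mathcal R_i}e^{\theta^\top(X_j-\bar X_i)}\ge0,\qquad U=\frac1n\sum_iw_i\Delta_i(X_i-\bar X_i).$$

We have $F(\theta)\ge n^{-1}\sum_iw_iL_i(\theta)$, with equality at $\theta=0$. So $F(\hat\theta)\le F(0)$ implies

$$\frac1n\sum_iw_i\Delta_iJ_i(\hat\theta)\le\|\hat\theta\|\,\|U\|. \tag{8}$$

If $Y_i\le\tau$, then $\mathcal R_i$ contains all members of some fold with $Y_j\ge\tau$. The variance of $\theta^\top X$ over $\mathcal R_i$ is therefore at least $\hat\sigma^2\|\theta\|^2$.

For $\|\theta\|\le1$ and $s\in[0,1]$, tilting the uniform distribution on $\mathcal R_i$ by $e^{s\theta^\top X}$ multiplies each probability by at least $e^{-2}$. Taylor's formula then gives $J_i(\theta)\ge\hat\sigma^2\|\theta\|^2/(2e^2)$. By convexity, for all $\theta$,

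$$J_i(\theta)\ge\frac{\hat\sigma^2}{2e^2}\|\theta\|\min\{\|\theta\|,1\}.$$

Combining this with (7) and (8) yields

$$\hat\beta\hat\sigma^2\min\{\|\hat\theta\|,1\}\le2e^2\|U\|. \tag{9}$$

**Bounding $U$.** Since $T$ is independent of $(X,C)$, the law of $X$ given $(Y,\Delta)=(t,1)$ equals its law given $Y\ge t$. Both are the law of $X$ given $C\ge t$, whose mean we denote by $\bar x(t)$. Write $U=U_1-U_2$, where

$$U_1=\frac1n\sum_iw_i\Delta_i(X_i-\bar x(Y_i)),\qquad U_2=\frac1n\sum_iw_i\Delta_i(\bar X_i-\bar x(Y_i)).$$

Given all observed times and event indicators, the weights are fixed and the terms of $U_1$ are independent and centered. Hence $\mathbb E\|U_1\|\le C_\alpha/\sqrt n$.

Given $Y_i$, $\Delta_i=1$ and the set $\mathcal R_i$, the covariates in $\mathcal R_i$ are i.i.d. with mean $\bar x(Y_i)$. Thus

$$\mathbb E\big[\Delta_i\|\bar X_i-\bar x(Y_i)\|^2\big]\le\mathbb E\big[1/|\mathcal R_i|\big].$$

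The set $\mathcal R_i$ is the risk set of $i$ among $N$ exchangeable subjects, where $N=n$ or $N=n/2+1$. Among these subjects, the $j$-th smallest risk set has at least $j$ members. So the right side is at most $N^{-1}\sum_{j\le N}1/j\le2(1+\log n)/n$.

Cauchy–Schwarz and Jensen's inequality now give $\mathbb E\|U_2\|\le C_\alpha\sqrt{2(1+\log n)/n}$. The theorem follows from (9), since $2e^2(1+\sqrt2)<36$. ∎

## Appendix F. Proof of Theorem 5

Subadditivity of $\rho$ gives $R\le R^{\mathrm{step}}$. Since $0\le\ell_t\le\sum_s\ell_s$, monotonicity gives $R^{\mathrm{step}}\le mR$.

The objective separates over steps, so fix $t$. By A4 the average of $\ell_t$ is coercive in the logits of $\lambda_t$, and $\ell_t$ is convex in them. Minimizers therefore exist and take values in $(0,1)$. Fix one, with a saddle distribution $Q$.

In case (D), the optimal value is the largest loss at an atom, which is at least $\log2$. The constant forecast $1/2$ has value at most $\log2$. Hence $\lambda_t\equiv1/2$.

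In case (N), an atom of maximal loss is charged, and it has $Y\ge t$. At its covariate value, $\lambda_t\in(0,1)$ is the hazard of $Q$, so both the event and survival at step $t$ are charged. One of these has loss at most $\log2$, so $\Psi(\log2)>0$.

Every covariate value has an atom at risk with loss at least $\log2$. So the same reasoning applies at every $x$. Both weights are positive there, and

$$\frac{p_t(x)}{1-p_t(x)}=\frac{\lambda_t(x)}{1-\lambda_t(x)}\cdot\frac{\Psi(-\log(1-\lambda_t(x)))}{\Psi(-\log\lambda_t(x))}.$$

On the interval where both values of $\Psi$ are positive, the right side is a strictly increasing function of $\lambda_t(x)$ that does not otherwise depend on $x$. Inverting it gives $g_t$. ∎
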